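\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Constrained boundary control of a diffusive Lotka--Volterra
competition system: elementary proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider two competing species on an interval, with equal diffusion and
growth rates, driven by Dirichlet controls with values in $[0,1]$. Affili and
Zuazua showed that, outside the weak competition regime, the weaker species can
always be eliminated asymptotically, whereas on intervals longer than $\pi$
barrier solutions protect the stronger one once the competition coefficients
cross a threshold. We give short proofs of their four main theorems, using only
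the maximum principle and basic parabolic theory. A comparison of a steady state
with its own mirror image replaces the theory of travelling fronts, and barriers
are obtained from subsolutions in closed form. The argument also covers equal
competition coefficients $a=b\ge1$. One clause of the original statements, the
strict bound $b^*>1$ on a threshold, is false for small $a$; we determine exactly
when it holds.
\end{abstract}

\section{Problem formulation}

This paper is about the elimination of one of two competing species from a
habitat when one can act only at its boundary. The densities $y_1,y_2$ solve
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
\partial_t y_1-\partial_{xx}y_1=y_1(1-y_1-ay_2), & x\in(0,L),\ t>0,\\
\partial_t y_2-\partial_{xx}y_2=y_2(1-by_1-y_2), & x\in(0,L),\ t>0,\\
(y_1,y_2)=(u_1,u_2), & x\in\{0,L\},\ t>0,\\
(y_1,y_2)=(y_1^0,y_2^0), & x\in(0,L),\ t=0,
\end{array}\right.
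\end{equation}
with $a,b,L>0$. Throughout, the initial data $y_i^0$ and the controls $u_i$ are
measurable functions with values in $[0,1]$. A control \emph{steers} an initial
datum to a constant state if the solution $y=(y_1,y_2)$ converges to that state,
uniformly on $[0,L]$, as $t\to+\infty$.

The targets are the equilibria of the system without diffusion,
\begin{equation}\label{ode}
\dot w_1=w_1(1-w_1-aw_2),\qquad \dot w_2=w_2(1-bw_1-w_2).
\end{equation}
These are $(1,0)$, $(0,1)$, $(0,0)$ and, for $a,b>1$, the coexistence state
\[
(w_1^*,w_2^*)=\Big(\frac{a-1}{ab-1},\ \frac{b-1}{ab-1}\Big).
\]

Affili and Zuazua \cite{AZ} studied this problem for $b>\max\{a,1\}$, when the
first species is the stronger one. Our aim is to give simpler, self-contained
proofs of their results. We write
\[
\lambda=\frac{\pi^2}{L^2},\qquad s(x)=\sin\frac{\pi x}{L},
\]
so that $s''=-\lambda s$ and $(s')^2=\lambda(1-s^2)$.

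\section{Main results}

The four theorems below are numbered as in \cite{AZ}.

\subsection{Asymptotic controllability}

Let $B(0,1)$ be the set of points of $[0,1]^2$ whose trajectory under
\eqref{ode} tends to $(0,1)$.

\begin{theorem}\label{T1}
Let $a>0$ and $b\ge\max\{a,1\}$.
\begin{enumerate}
\item The control $(1,0)$ steers every initial datum to $(1,0)$.
\item If $L\le\pi$, the control $(0,1)$ steers every initial datum to $(0,1)$.
\item If $a>1$, the control $(0,1)$ steers to $(0,1)$ every initial datum with
values in $B(0,1)$.
\item If $L\le\pi$, the control $(0,0)$ steers every initial datum to $(0,0)$.
\item If $L>\pi$ and the initial datum is not almost everywhere $(0,0)$, no
control steers it to $(0,0)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The borderline case $a=b\ge1$ is left open in \cite{AZ}. There, statement~1 and
the symmetry between the species show that both $(1,0)$ and $(0,1)$ can be
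approached from every initial datum, for every $L$.
\end{remark}

\subsection{Existence of barriers and non-controllability results}

Consider the stationary problem
\begin{equation}\label{stat}
\left\{
\begin{array}{ll}
-\phi''=\phi(1-\phi-a\psi) & \text{in }(0,L),\\
-\psi''=\psi(1-b\phi-\psi) & \text{in }(0,L),\\
(\phi,\psi)=(0,1) & \text{at }x=0,L.
\end{array}\right.
\end{equation}
A \emph{barrier} is a solution such that both $\phi$ and $\psi$ take values in
$(0,1)$ on $(0,L)$. Given a barrier, $\mathcal I_{\phi,\psi}$ denotes the set of
initial data with $y_1^0\ge\phi$ and $y_2^0\le\psi$.

\begin{theorem}\label{T2}
Let $a>0$, $b>1$, and let $(\phi,\psi)$ be a barrier. No control steers a datum
in $\mathcal I_{\phi,\psi}$ to $(0,1)$. If $a>1$, no control steers such a datum
to $(w_1^*,w_2^*)$ either.
\end{theorem}

On intervals longer than $\pi$, each competition coefficient has a threshold
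that separates the two behaviours.

\begin{theorem}\label{T3}
Let $a>0$ and $L>\pi$. There is a finite $b^*\ge\max\{a,1\}$ such that:
\begin{itemize}
\item for $1<b<b^*$, the control $(0,1)$ steers every initial datum to $(0,1)$;
\item for $b>b^*$, and also for $b=b^*$ if $a>1$, a barrier exists, so that the
conclusions of Theorem~\ref{T2} hold.
\end{itemize}
Moreover, $b^*>1$ if and only if $a\ge1-\pi^2/L^2$.
\end{theorem}

\begin{theorem}\label{T4}
Let $b>1$ and $L>\pi$. There is $a^*\in[1-\pi^2/L^2,\,b]$ such that:
\begin{itemize}
\item for $a>a^*$, the control $(0,1)$ steers every initial datum to $(0,1)$;
\item for $0<a<a^*$, and also for $a=a^*$ if $a^*>1$, a barrier exists, so that
the conclusions of Theorem~\ref{T2} hold.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem~3 of \cite{AZ} asserts that $b^*>1$ for every $a>0$. This clause has to
be corrected. If $a<1-\pi^2/L^2$, then Theorem~\ref{T4}, here or in \cite{AZ},
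gives a barrier for every $b>1$, which forces $b^*=1$. We prove the clause for
all the remaining values of $a$. No other assertion of the four theorems is
weakened.
\end{remark}

\section{State of the art}

Barriers to constrained boundary control were studied for scalar
reaction--diffusion equations in \cite{PTZ,RZ}. For competing species, the weak
competition regime is treated in \cite{SZ}, and the effect of an additional
interior control in \cite{BSZ}.

The closest work is \cite{AZ}, to which the statements above are due, apart from
the changes just described. Its proofs call on three substantial external
results: the existence of travelling fronts together with the sign of their
speed \cite{Gardner,GL}, a theorem on the Neumann problem \cite{IMNY}, and the
convergence of arbitrary trajectories to steady states. For large $b$, a
subsolution is glued from solutions of two auxiliary nonlinear problems and two
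parabolic arcs, after an estimate of boundary slopes. The sign of the speed has
since been analysed for general diffusion and growth rates \cite{Kenne,MXZ}, but
these results also presuppose the existence theory of fronts.

None of this is needed here. The three external results are replaced by
Lemmas~\ref{Lmono}, \ref{Lext} and \ref{Lslide} and one linear comparison
argument, and the glued subsolution by formula \eqref{explicit}.

Several of our ingredients are known. Trajectories that are monotone in time go
back to Sattinger \cite{Sattinger}. Lemma~\ref{Lslide} applies the sliding
method of Berestycki and Nirenberg \cite{BN} to the symmetry that reflects space
and exchanges the species; the same symmetry explains why fronts of symmetric
systems do not move, see for instance \cite{Risler}. Testing against $s$ and the
subsolution $(\varepsilon s,1)$ appear in \cite{SZ}, and powers of a first
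eigenfunction are a standard source of subsolutions. The linear combination in
the proof of Theorem~\ref{T1}(3) is used for steady states in \cite{CL,SZ}, and
it vanishes on the separatrix that appears in \cite{AZ}. Finally, we follow
\cite{AZ} in deducing the thresholds from monotonicity and compactness.

\section{Proofs}

\subsection{Preliminaries}

In this subsection and the next we take any $a\ge0$ and $b>0$. We write
$y\preceq\bar y$ when $y_1\le\bar y_1$ and $y_2\ge\bar y_2$. A
\emph{subsolution} of \eqref{stat} is a pair $(\phi,\psi)$ with values in
$[0,1]^2$, continuous on $[0,L]$, of class $C^2$ in $(0,L)$ and equal to $(0,1)$
at both ends, such that
\[
-\phi''\le\phi(1-\phi-a\psi),\qquad -\psi''\ge\psi(1-b\phi-\psi)
\qquad\text{in }(0,L).
\]
We use the following textbook facts \cite{LSU,PW,Smith}.

\medskip\noindent\textbf{Well-posedness.}
Problem \eqref{sys} has a unique solution with values in $[0,1]^2$, the data
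being attained in the sense of the heat kernel representation formula. It is
classical in $(0,L)\times(0,\infty)$. For constant controls it is classical up
to $x=0,L$ for $t>0$, and $\{y(\cdot,t):t\ge1\}$ is relatively compact in
$C^2([0,L])$.

\medskip\noindent\textbf{Comparison principle.}
If the initial and boundary data of two solutions satisfy $y\preceq\bar y$, then
$y\preceq\bar y$ at all times. The same holds when $y$ is a subsolution of
\eqref{stat}, regarded as constant in time.

\medskip\noindent\textbf{Maximum principles.}
Let $c$ be a bounded function. A bounded $z$ with
$\partial_tz-\partial_{xx}z+cz\ge0$ and nonnegative initial and boundary data is
nonnegative. It is positive in the interior if its initial datum is not almost
everywhere zero, or if its boundary data are positive. If $d\ge0$ and
$-d''+cd\ge0$ on an open interval, then $d>0$ or $d\equiv0$ there (strong
maximum principle).

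\medskip
The first lemma reduces the dynamics to the stationary problem, by following a
single trajectory.

\begin{lemma}\label{Lmono}
\begin{enumerate}
\item A solution of \eqref{stat} with values in $[0,1]^2$ is either $(0,1)$ or a
barrier.
\item If there is no barrier, the control $(0,1)$ steers every initial datum to
$(0,1)$.
\item If \eqref{stat} has a subsolution with $\phi\not\equiv0$, there is a
barrier.
\end{enumerate}
\end{lemma}

\begin{proof}
1. If $\phi\equiv0$, then $\psi$ is concave, so $\psi\equiv1$. Otherwise the
strong maximum principle, applied to $\phi$, $\psi$ and $1-\phi$, shows that
these three functions are positive in $(0,L)$. At an interior point with
$\psi=1$ we would have $\psi''=b\phi>0$, which is impossible at a maximum.

2 and 3. Let $Y$ be the solution with initial datum $(1,0)$ and control $(0,1)$.
For $h>0$ we have $Y(\cdot,h)\preceq(1,0)$, hence
$Y(\cdot,t+h)\preceq Y(\cdot,t)$. By monotonicity and compactness, $Y(\cdot,t)$
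converges in $C^2([0,L])$ to a pair $(\Phi,\Psi)$. By the equations,
$\partial_tY$ converges as well, and its limit is zero because $Y$ is bounded.
Thus $(\Phi,\Psi)$ solves \eqref{stat}.

Every solution with control $(0,1)$ satisfies $(0,1)\preceq y\preceq Y$. If
there is no barrier, then $(\Phi,\Psi)\equiv(0,1)$, and statement~2 follows.
Every subsolution satisfies $(\phi,\psi)\preceq Y$, so $\Phi\ge\phi$, and
statement~3 follows.
\end{proof}

\subsection{Properties of the barriers}

For a barrier $(\phi,\psi)$ we set
\[
P=\max_{[0,L]}\phi,\qquad Q=\min_{[0,L]}\psi .
\]
Both numbers lie in $(0,1)$ and are attained in the interior.

\subsubsection{Extreme values}

\begin{lemma}\label{Lext}
Every barrier satisfies $P+aQ<1\le bP+Q$. Consequently,
\begin{equation}\label{PQ}
(a-1)Q<(b-1)P\qquad\text{and}\qquad (ab-1)P>a-1 .
\end{equation}
\end{lemma}

\begin{proof}
At a minimum point of $\psi$ we have $0\ge-\psi''\ge Q(1-bP-Q)$, so $bP+Q\ge1$.
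Suppose that $P+aQ\ge1$. Then $d=P-\phi\ge0$ satisfies
$-d''=\phi(\phi+a\psi-1)\ge-\phi d$. It vanishes at an interior point but not at
the ends, contrary to the strong maximum principle.

The first inequality in \eqref{PQ} is a rearrangement of $P+aQ<bP+Q$. For the
second, write $(ab-1)P=a(bP+Q)-(P+aQ)$.
\end{proof}

The next lemma is the key step. We slide the mirror image of $\psi$ towards
$\phi$ and show that the two graphs never touch.

\begin{lemma}\label{Lslide}
If $a\ge b$, every barrier satisfies $P<Q$.
\end{lemma}

\begin{proof}
Otherwise the compact set
\[
K=\{(x,x')\in[0,L]^2:\ \phi(x)\ge\psi(x')\}
\]
is not empty. It does not meet the boundary of the square, because $\phi<1$ and
$\psi>0$ everywhere, while $(\phi,\psi)=(0,1)$ at the ends. Let $\tau>0$ be the
minimum of $x+x'$ on $K$. Then $\phi(x)<\psi(x')$ whenever $x+x'<\tau$, and so
$\phi(x)\le\psi(x')$ whenever $x+x'=\tau$.

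On the interval $I=[0,L]\cap[\tau-L,\tau]$, put
$\tilde\phi(x)=\phi(\tau-x)$ and $\tilde\psi(x)=\psi(\tau-x)$. The last
inequality, used at $(x,\tau-x)$ and at $(\tau-x,x)$, gives
\[
d:=\tilde\psi-\phi\ge0\qquad\text{and}\qquad\tilde\phi\le\psi\qquad\text{on }I.
\]
Since $a\ge b$, we have $b\tilde\phi\le a\psi$, and therefore
\[
-d''=\tilde\psi(1-\tilde\psi-b\tilde\phi)-\phi(1-\phi-a\psi)
\ge(1-a\psi-\phi-\tilde\psi)\,d .
\]
By the choice of $\tau$, the function $d$ vanishes at some point of $I$. It is
positive at the ends of $I$, where $(x,\tau-x)$ lies on the boundary of the
square. This contradicts the strong maximum principle.
\end{proof}

\subsubsection{Non-existence of barriers}

\begin{proposition}\label{Pnone}
There is no barrier in any of the following cases:
\[
\textup{(i)}\ \ a\ge\max\{b,1\};\qquad
\textup{(ii)}\ \ L\le\pi;\qquad
\textup{(iii)}\ \ L>\pi\ \text{ and }\ a=1/b=1-\lambda .
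\]
\end{proposition}

\begin{proof}
Suppose that $(\phi,\psi)$ is a barrier. In case (i), Lemma~\ref{Lslide} gives
$(b-1)P\le(a-1)P\le(a-1)Q$, contrary to \eqref{PQ}.

For the other cases, let $q=\phi+a\psi+\lambda-1$. Multiplying the equation for
$\phi$ by $s$ and integrating by parts, we get $\int_0^Lq\,\phi\,s\,dx=0$. It is
thus enough to show that $q>0$ in $(0,L)$. In case (ii) this is clear, since
$\lambda\ge1$. In case (iii), $q=\phi+a\psi-a$ vanishes at both ends, and
$ab=1$ gives
\[
-q''+(\phi+\psi)\,q=\lambda\phi>0\qquad\text{in }(0,L).
\]
Hence $q$ has no nonpositive interior minimum, so $q>0$ in $(0,L)$.
\end{proof}

\subsubsection{Existence of barriers}

\begin{proposition}\label{Pexist}
Let $L>\pi$ and $a>0$. If $a<1-\lambda$, a barrier exists for every $b>0$. For
any $a$, a barrier exists for all sufficiently large $b$.
\end{proposition}

\begin{proof}
By Lemma~\ref{Lmono}(3), it suffices to exhibit a subsolution with
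$\phi\not\equiv0$. If $a<1-\lambda$, the pair $\big((1-\lambda-a)s,\,1\big)$ is
one.

For general $a$, use $\lambda<1$ to choose $p\in(1,2]$ with $\lambda p^2<1$, and
set
\begin{equation}\label{explicit}
\phi=\varepsilon s^p,\qquad \psi=e^{-Ns^2},\qquad\text{where}\quad
\varepsilon=1-\lambda p^2,\quad N=\frac{a}{\lambda p(p-1)} .
\end{equation}
This pair takes values in $[0,1]^2$ and equals $(0,1)$ at both ends. In $(0,L)$,
the bounds $\psi\le1/(Ns^2)$ and $\phi\le\varepsilon$ give
\[
\frac{\phi''}{\phi}=\frac{\lambda p(p-1)}{s^2}-\lambda p^2
=\frac{a}{Ns^2}+\varepsilon-1\ \ge\ a\psi+\phi-1,
\]
which is the first required inequality. Next,
\[
\frac{\psi''}{\psi}=4\lambda N^2s^2(1-s^2)-2\lambda N(1-2s^2)\le4N(N+1)s^2 .
\]
Since $1-\psi\le Ns^2$ and $s^2\le s^p$, it follows that
\[
\frac{\psi''}{\psi}+1-\psi\le N(4N+5)\,s^p\le b\phi
\]
as soon as $b\ge N(4N+5)/\varepsilon$. This is the second required inequality.
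\end{proof}

\subsubsection{Dependence on $a$ and $b$}

\begin{proposition}\label{Pdep}
Fix $L$.
\begin{enumerate}
\item If a barrier exists for $(a,b)$, then one exists for every $(a',b')$ with
$0\le a'\le a$ and $b'\ge b$.
\item If barriers exist for $(a_n,b_n)\to(a,b)$, where $a>1$ and $b>0$, then one
exists for $(a,b)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1. A barrier for $(a,b)$ is a subsolution for $(a',b')$, so
Lemma~\ref{Lmono}(3) applies.

2. The barriers are bounded in $C^2([0,L])$. A subsequence converges in $C^1$,
and by the equations in $C^2$, to a solution $(\phi,\psi)$ of \eqref{stat} with
values in $[0,1]^2$. Passing to the limit in \eqref{PQ} gives
$(ab-1)\max\phi\ge a-1>0$. By Lemma~\ref{Lmono}(1), the limit is a barrier.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

1. The pair $(y_2,y_1)$ solves \eqref{sys} with control $(0,1)$ and with $a$ and
$b$ exchanged. Since $b\ge\max\{a,1\}$, the exchanged system has no barrier, by
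Proposition~\ref{Pnone}(i). Lemma~\ref{Lmono}(2) gives $(y_2,y_1)\to(0,1)$.

\medskip\noindent
2. Combine Proposition~\ref{Pnone}(ii) with Lemma~\ref{Lmono}(2).

\medskip\noindent
3. Let $\kappa=(b-1)/(a-1)>0$. Along a trajectory of \eqref{ode}, the quantity
$\zeta=w_2-\kappa w_1$ solves $\dot\zeta=(1-w_1-w_2)\zeta$, so it keeps its
sign. Hence $w_2-\kappa w_1>0$ on $B(0,1)$.

Put $z=y_2-\kappa y_1$ and $\mathcal L=\partial_t-\partial_{xx}-(1-y_1-y_2)$.
Then
\[
\mathcal Ly_1=-(a-1)y_1y_2,\qquad \mathcal Ly_2=-(b-1)y_1y_2,\qquad
\mathcal Lz=0 .
\]
The function $z$ is positive initially and equals $1$ at $x=0,L$, so
$z(\cdot,1)>0$ on $[0,L]$. Choose $\delta>0$ with $\delta e^x\le z(x,1)$ on
$[0,L]$; in particular $\delta e^L\le1$. Since
$\mathcal Le^x=-(2-y_1-y_2)e^x\le0$, the maximum principle gives
\[
1\ge y_2\ge z\ge\delta e^x\ge\delta\qquad\text{for }t\ge1 .
\]
With $\mu=(a-1)\delta$ we then have $\mathcal L(e^{\mu t}y_1)\le0$ for $t\ge1$,
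and $y_1=0$ at $x=0,L$. Hence $e^{\mu t}y_1\le Cz\le C$ with $C=e^\mu/\delta$,
and $y_1\to0$ uniformly. Finally, $v=1-y_2$ vanishes at $x=0,L$ and satisfies
\[
\partial_tv-\partial_{xx}v+\delta v\le by_1\le bCe^{-\mu t}\qquad
\text{for }t\ge1 .
\]
So $0\le v\le V(t)$, where $\dot V+\delta V=bCe^{-\mu t}$ and $V(1)=1$, and
$V(t)\to0$.

\medskip\noindent
4. Let $\theta$ solve $\partial_t\theta-\partial_{xx}\theta=\theta(1-\theta)$
with initial datum $1$ and zero boundary data. This is the first equation of
\eqref{sys} with $a=0$, so $\theta\to0$ uniformly by
Proposition~\ref{Pnone}(ii) and Lemma~\ref{Lmono}(2). Each $y_i$ satisfies
$\partial_ty_i-\partial_{xx}y_i\le y_i(1-y_i)$ with zero boundary data, and
therefore $0\le y_i\le\theta$.

\medskip\noindent
5. Choose $i$ such that $y_i^0$ is not almost everywhere zero. Then $y_i>0$ in
the interior, whatever the control. Fix $J=[x_0,x_0+\ell]\subset(0,L)$ with
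$\ell>\pi$, and suppose that $y\to(0,0)$ uniformly on $J$. As $\pi^2/\ell^2<1$,
there is $T>0$ such that
\[
\partial_ty_i-\partial_{xx}y_i\ge\frac{\pi^2}{\ell^2}\,y_i\qquad
\text{on }J\times[T,\infty).
\]
With $\eta=\min_Jy_i(\cdot,T)>0$, the maximum principle gives
$y_i\ge\eta\sin\big(\pi(x-x_0)/\ell\big)$ on $J\times[T,\infty)$, a
contradiction. \qed

\subsection{Proof of Theorem \ref{T2}}

Every control satisfies $(0,1)\preceq(u_1,u_2)$. For a datum in
$\mathcal I_{\phi,\psi}$, the comparison principle therefore gives
$y_1\ge\phi$ at all times. At a maximum point of $\phi$, the density $y_1$ thus
stays at least $P>0$, which excludes the target $(0,1)$. If $a>1$, then
$P>w_1^*$ by \eqref{PQ}, which excludes $(w_1^*,w_2^*)$. \qed

\subsection{Proof of Theorem \ref{T3}}

Let $b^*$ be the infimum of the values $b>1$ for which a barrier exists. It is
finite by Proposition~\ref{Pexist}, and $b^*\ge\max\{a,1\}$ by
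Proposition~\ref{Pnone}(i). For $1<b<b^*$ there is no barrier, so
Lemma~\ref{Lmono}(2) applies. By Proposition~\ref{Pdep}, a barrier exists for
$b>b^*$, and also for $b=b^*$ if $a>1$.

If $a<1-\lambda$, then $b^*=1$ by Proposition~\ref{Pexist}. If
$a\ge1-\lambda$, Propositions~\ref{Pnone}(iii) and \ref{Pdep}(1) exclude
barriers for all $b\le1/(1-\lambda)$, so $b^*\ge1/(1-\lambda)>1$. \qed

\subsection{Proof of Theorem \ref{T4}}

Let $a^*$ be the supremum of the values $a>0$ for which a barrier exists.
Propositions~\ref{Pexist} and \ref{Pnone}(i) give $1-\lambda\le a^*\le b$. For
$a>a^*$ there is no barrier, so Lemma~\ref{Lmono}(2) applies. By
Proposition~\ref{Pdep}, a barrier exists for $0<a<a^*$, and also for $a=a^*$ if
$a^*>1$. \qed

\section{Conclusions and perspectives}

\noindent\textbf{Discussion of the results.}
The attainability of $(1,0)$ and the obstruction to $(0,1)$ are two instances of
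one stationary question, with the roles of the species exchanged. Two
inequalities between the extreme values of a barrier show that none exists when
$a\ge\max\{b,1\}$. One of them also places every barrier beyond the coexistence
state when $a,b>1$. In the other direction, \eqref{explicit} gives the explicit
estimate $b^*\le\max\{1,\,N(4N+5)/\varepsilon\}$.

\medskip\noindent\textbf{Perspectives.}
Lemma~\ref{Lslide} and the proof of Theorem~\ref{T1}(3) rely on the equality of
the diffusion and growth rates. It would be interesting to find a substitute for
the reflection argument when these rates differ. We have not addressed the
conjecture of \cite{AZ} that, for fixed $b>\max\{a,1\}$, barriers exist on all
sufficiently long intervals. By Lemma~\ref{Lmono}(3), it would suffice to find a
subsolution with $\phi\not\equiv0$ on each of them.

\end{document}
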